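# Tight PAC-Bayes Guarantees for Linear Classifiers from $\sqrt{\mathrm{KL}}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a linear classifier when only two moments of the data are constrained. Existing PAC-Bayes and median-of-means guarantees for this setting need a number of samples $m$ of the order of the Kullback-Leibler divergence. We show that its square root can suffice. For every prior, there is an estimator of the mean signed feature vector whose expected squared error exceeds that of any posterior by $\mathcal O(B(\sqrt{\mathrm{KL}}+1)/m)$, where $B$ bounds the Frobenius norm of the second moment matrix. The bound is tight and independent of the dimension, and each sample may have its own distribution. We also give a generalization bound that holds for all posteriors at once and stays informative almost up to $\mathrm{KL}=m^2$.

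## 1 Introduction

The risk of a linear classifier can be bounded from the mean and covariance of the data alone. The tight bound is due to Marshall and Olkin [15], and it underlies the minimax probability machine [12]. Honorio and Jaakkola [10] derived PAC-Bayes guarantees for this worst-case risk, using the Chi-squared divergence for general data and the Kullback-Leibler divergence for sub-Gaussian data. They asked for guarantees over all weight vectors with little or no dependence on the dimension. They also asked what happens when the training and test samples have different distributions.

Heavy-tailed learning has advanced considerably since then. Suppose that the mean $\mu$ of the signed feature vector lies in a known set of $e^k$ vectors, and let $\Sigma$ be the covariance. The sample mean ignores the set and has squared error $\operatorname{tr}\Sigma/m$. Median-of-means tournaments [14] attain the order $\|\Sigma\|_{\mathrm{op}}k/m$, provided that $m\gtrsim k$. The proviso comes from a union bound: with two moments, sub-Gaussian accuracy is available only down to failure probability $e^{-\mathcal O(m)}$ [7]. For smaller $m$, that argument loses a factor exponential in $k/m$.

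The same restriction recurs in other work. Heavy-tailed PAC-Bayes bounds [2, 4, 9] lose their force once the divergence exceeds $m$. The chaining in [3] stops at sets of cardinality $e^{cm}$. The minimax rates for constrained mean estimation in [18] assume that $m$ exceeds a local metric entropy. The general-norm estimators of [6, 13] allow small samples, but their bounds contain a Rademacher average that can be as large as the Euclidean error of the sample mean. For $\ell_p$ norms, the small-sample regime is treated in [1]. We know of no guarantee for arbitrary classes that avoids the restriction.

Our main result removes it. For every prior $\mathcal P$, there is an estimator $\widehat w$ such that
$$
(\forall\mathcal Q)\quad \mathbb E\|\widehat w-\mu\|^2\le \mathbb E_{w\sim\mathcal Q}\|w-\mu\|^2+\frac{91B\big(\sqrt{\mathrm{KL}(\mathcal Q\|\mathcal P)}+1\big)}{m}. \tag{1}
$$
For i.i.d. data, the only assumption is $\mathbb E(x^{\mathrm T}x')^2\le B^2$ for two independent feature vectors. The learner knows $B$ and nothing else about the distribution.

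For example, let $\Sigma=I$ in dimension $n$, and let the best Fisher ratio be of order $\sqrt n$. The earlier bounds need order $\min(k,\sqrt n)$ samples to come within a factor of two of the optimal worst-case risk. We show that $\mathcal O(\sqrt k)$ samples suffice for every class. Some classes require $\Omega(\sqrt{k/\log k})$ samples, although one sample would be enough if the data were Gaussian.

The proof of (1) uses no union bound. It shows that side information about $\mu$ is either learnt quickly from the data or can be compressed. The compression step combines the inner-product statistic of two-sample testing [5] with the telescoping argument of the pinning lemma [16, 19]. The estimator then comes from the minimax theorem, and we make no claim of computational efficiency.

## 2 Preliminaries

A sample consists of a label $y\in\{-1,+1\}$ and features $x\in\mathbb R^n$, which may include a constant. Put $z=yx$. The weight vector $w$ errs when $w^{\mathrm T}z\le0$. As in [10], the Fisher function is $\mathcal F(w|\mu,\Sigma)=(w^{\mathrm T}\mu)^2/w^{\mathrm T}\Sigma w$, with value zero at $w=0$. If $w^{\mathrm T}\mu>0$, the worst-case risk over all distributions with mean $\mu$ and covariance $\Sigma$ is $1/(1+\mathcal F(w|\mu,\Sigma))$ [15].

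Estimating $\mu$ is enough to control this risk. For $\Sigma\preceq I$,
$$
\mathcal F(w|\mu,\Sigma)\ge 2w^{\mathrm T}\mu-\|w\|^2=\|\mu\|^2-\|w-\mu\|^2, \tag{2}
$$
and $w^{\mathrm T}\mu>0$ whenever the right-hand side is positive. For $\Sigma=I$, the optimal worst-case risk is $1/(1+\|\mu\|^2)$.

We allow the distribution of each training sample to depend on the earlier samples.

**Definition 1.** *A sequence $z_1,\dots,z_m$ is $(\mu,B)$-regular if, almost surely for every $t$,*
$$
\mathbb E[z_t\mid z_{<t}]=\mu\qquad\text{and}\qquad\big\|\mathbb E[z_tz_t^{\mathrm T}\mid z_{<t}]\big\|_{\mathrm F}\le B .
$$

Regularity implies $\|\mu\|^2\le B$. If the conditional covariances are at most $I$, one can take $B=\sqrt n+\|\mu\|^2$.

We write $\mathcal I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, in nats, and $C$ for an absolute constant that may change between occurrences. We use the following standard fact. If $W$ has law $\mathcal Q_J$ given $J$, then for every $\mathcal P$,
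$$
\mathcal I(W;J)\le\mathbb E\,\mathrm{KL}(\mathcal Q_J\|\mathcal P). \tag{3}
$$

## 3 Bounds for the Expected Error

We begin with a data distribution that is itself drawn at random from a known finite family. We then pass to the worst case.

### 3.1 Mixtures of Data Distributions

The first lemma says that two samples share information for as long as their common mean is uncertain.

**Lemma 2.** *Let $u,u'$ take values in a countable subset of $\mathbb R^n$ and be i.i.d. given $W$. Assume $\|\mathbb E[uu^{\mathrm T}\mid W]\|_{\mathrm F}\le B$. Then*
$$
\Big(\mathbb E\big\|\mathbb E[u\mid W]-\mathbb Eu\big\|^2\Big)^2\le2B^2\,\mathcal I(u;u').
$$

*Proof.* Let $p$ be the joint mass function of $(u,u')$, let $p_0$ be the product of its marginals, and put $\phi=u^{\mathrm T}u'$. Then
$$
\sum\phi\,(p-p_0)=\mathbb E\|\mathbb E[u\mid W]\|^2-\|\mathbb Eu\|^2=\mathbb E\|\mathbb E[u\mid W]-\mathbb Eu\|^2 .
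$$
With $S_W=\mathbb E[uu^{\mathrm T}\mid W]$, we have $\sum\phi^2p=\mathbb E\|S_W\|_{\mathrm F}^2\le B^2$ and $\sum\phi^2p_0=\|\mathbb ES_W\|_{\mathrm F}^2\le B^2$.

For $a\ge0$, we have $a\log a-a+1\ge3(a-1)^2/(2a+4)$, as in the usual proof of Pinsker's inequality [21]. Hence $\mathcal I(u;u')\ge\sum3(p-p_0)^2/(2p+4p_0)$. By Cauchy-Schwarz,
$$
\Big(\sum\phi\,(p-p_0)\Big)^2\le\mathcal I(u;u')\sum\phi^2\,\frac{2p+4p_0}{3}\le2B^2\,\mathcal I(u;u').\qquad\square
$$

It follows that if one sample reveals little about $W$, then its conditional mean has a short approximate description.

**Lemma 3.** *Let $G,u_1,u_2,\dots$ take countably many values. Assume that $u_1,u_2,\dots$ are i.i.d. given $(W,G)$ and that $\|\mathbb E[u_1u_1^{\mathrm T}\mid W,G]\|_{\mathrm F}\le B$. Put $X=\mathbb E[u_1\mid W,G]$, and assume $\iota=\mathcal I(W;u_1\mid G)<\infty$. For every $k>0$, there is an integer $N\ge0$ such that $U=(u_1,\dots,u_N)$ satisfies*
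$$
\mathcal I(W;U\mid G)\le k\qquad\text{and}\qquad\mathbb E\big\|X-\mathbb E[X\mid U,G]\big\|^2\le\frac{\sqrt2\,B\,\iota}{\sqrt k}.
$$

*Proof.* For $l\ge0$, define
$$
\iota_l=\mathcal I(W;u_{l+1}\mid u_{\le l},G),\qquad d_l=\mathbb E\|X-\mathbb E[X\mid u_{\le l},G]\|^2 .
$$
Expand $\mathcal I(u_{l+2};W,u_{l+1}\mid u_{\le l},G)$ by the chain rule in both orders. Since the samples are i.i.d. given $(W,G)$, this gives
$$
\iota_l=\mathcal I(u_{l+1};u_{l+2}\mid u_{\le l},G)+\iota_{l+1}.
$$
Apply Lemma 2 conditionally on $(u_{\le l},G)$, and then Jensen's inequality. We obtain $\iota_l-\iota_{l+1}\ge d_l^2/(2B^2)$. In particular, $\iota_l$ is non-increasing. So is $d_l$, and therefore
$$
(N+1)\,d_N^2\le2B^2\iota,\qquad\mathcal I(W;U\mid G)=\sum_{l<N}\iota_l\le N\iota .
$$
Take $N=\lfloor k/\iota\rfloor$ if $\iota>0$, and $N=0$ otherwise. □

Now let $J$ take finitely many values. Given $J$, let $z_1,\dots,z_m$ be a $(\mu_J,B)$-regular sequence with values in a countable set, and write $\mu=\mu_J$.

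We call a random variable $W$ *advice at time $t$* if it is independent of $z_{>t}$ given $(J,z_{\le t})$. Its *rate* and *distortion* are
$$
R_t(W)=\mathcal I(W;J\mid z_{\le t}),\qquad D_t(W)=\mathbb E\big\|\mu-\mathbb E[\mu\mid W,z_{\le t}]\big\|^2 .
$$
Let $D_t$ be the distortion with no advice, so that $D_t\le B$. Advice remains advice at later times, and its distortion does not increase. Expanding $\mathcal I(W;J,z_{t+1}\mid z_{\le t})$ in both orders gives
$$
R_{t+1}(W)=R_t(W)-\mathcal I(W;z_{t+1}\mid z_{\le t}). \tag{4}
$$

The next theorem is the core of the paper. It shows that advice of rate $k$ can be replaced by order $\sqrt k$ further samples.

**Theorem 4.** *For every advice $W$ at time $t$ and every integer $0\le r\le m-t$,*
$$
D_{t+r}\le D_t(W)+\frac{16\sqrt2\,B\sqrt{R_t(W)}}{r+1}.
$$

*Proof.* Put $k=R_t(W)$. We use induction on $r$, for all $t$ and $W$ at once.

Since $\|\mu_J\|^2\le B$, Pinsker's inequality for the conditional laws of $J$ gives
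$$
D_t-D_t(W)=\mathbb E\big\|\mathbb E[\mu\mid W,z_{\le t}]-\mathbb E[\mu\mid z_{\le t}]\big\|^2\le2Bk .
$$
This difference is also at most $B$, so it is at most $B\sqrt{2k}$. That settles the cases $r\le1$ and $k=0$.

Let $r\ge2$ and $k>0$, and put $s=\lceil(r+1)/2\rceil\le r$. Rates are non-negative, so by eq.(4) there is a time $\tau\in\{t,\dots,t+s-1\}$ with
$$
\iota=\mathcal I(W;z_{\tau+1}\mid z_{\le\tau})\le k/s .
$$
Put $G=z_{\le\tau}$. Using fresh randomness, draw $u_1,u_2,\dots$ independently from the conditional law of $z_{\tau+1}$ given $(W,G)$.

Because $W$ is advice, $z_{\tau+1}$ has the same law given $(J,W,G)$ as given $(J,G)$. Therefore
$$
X=\mathbb E[u_1\mid W,G]=\mathbb E[\mu\mid W,G].
$$
For the same reason, $\mathbb E[u_1u_1^{\mathrm T}\mid W,G]$ is an average of matrices of Frobenius norm at most $B$. Let $U$ be given by Lemma 3, with $k/16$ in place of $k$.

The variable $U$ is generated from $(W,G)$ and fresh randomness, so it is advice at time $\tau$. By data processing,
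$$
R_\tau(U)\le\mathcal I(U;W\mid G)\le k/16 .
$$
Since $\mathbb E[\mu\mid W,U,G]=X$, orthogonality of conditional expectations gives
$$
D_\tau(U)=D_\tau(W)+\mathbb E\|X-\mathbb E[X\mid U,G]\|^2\le D_t(W)+\frac{4\sqrt2\,B\sqrt k}{s}.
$$
Both bounds persist at time $t+s-1\ge\tau$. From that time, $r'=r-s+1=\lfloor(r+1)/2\rfloor<r$ samples remain until time $t+r$. The induction hypothesis for $U$ yields
$$
D_{t+r}\le D_t(W)+\frac{4\sqrt2\,B\sqrt k}{s}+\frac{4\sqrt2\,B\sqrt k}{r'+1}.
$$
Both denominators are at least $(r+1)/2$, which completes the induction. □

### 3.2 General Random Variables

Put $B'=1.001B$. Unbiased random rounding to a sufficiently fine grid turns every $(\mu,B)$-regular sequence into a $(\mu,B')$-regular one with countably many values. We call a *task* a pair formed by the law of a $(\mu,B)$-regular sequence, for some $\mu$, and a convex function $\ell:\mathbb R^n\to\mathbb R$. Appendix A gives the details of the rounding and proves the following standard duality statement.

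**Lemma 5.** *Consider any family of tasks. Suppose that for every finitely supported random task $J$ in the family, some function $g$ of the rounded sample has $\|g\|^2\le B$ and $\mathbb E\,\ell_J(g)\le0$. Then a single estimator $\widehat w$ has $\mathbb E\,\ell(\widehat w)\le0$ for every task in the family.*

We can now prove the main result.

**Theorem 6.** *For every prior $\mathcal P$ on $\mathbb R^n$, every $B>0$ and every $m\ge1$, there is an estimator $\widehat w$ such that eq.(1) holds for every $\mu$ and every $(\mu,B)$-regular sequence.*

*Proof.* For every regular sequence and every $\mathcal Q$ that makes the right-hand side of eq.(1) finite, form the task in which $\ell(v)$ is $\|v-\mu\|^2$ minus that right-hand side. Let $J$ be a finitely supported random task, with posterior $\mathcal Q_J$. We work with the rounded data.

Given $J$, draw $W\sim\mathcal Q_J$ independently of the data, and put
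$$
L=\big\lfloor\sqrt{\mathrm{KL}(\mathcal Q_J\|\mathcal P)}\big\rfloor+1,\qquad m_1=\lfloor m/2\rfloor .
$$
Conditionally on $L$, the variable $W$ is advice at time zero. Its rate is at most $L^2$ by eq.(3). Apply Theorem 4 conditionally on $L$ and average:
$$
D_{m_1}(L)\le\mathbb E\|W-\mu\|^2+\frac{16\sqrt2\,B'\,\mathbb EL}{m_1+1}.
$$
The variable $L$ is itself advice at time $m_1$. Comparing its law with the weights $2^{-l}$, $l\ge1$, shows that its entropy is at most $(\log2)\,\mathbb EL\le(\mathbb EL)^2$. A second use of Theorem 4 gives
$$
D_m\le D_{m_1}(L)+\frac{16\sqrt2\,B'\,\mathbb EL}{m-m_1+1}\le\mathbb E\|W-\mu\|^2+\frac{64\sqrt2\,B'\,\mathbb EL}{m}.
$$
Since $64\sqrt2\,B'\le91B$, the conditional mean of $\mu$ given the rounded sample satisfies the hypothesis of Lemma 5. □

The bound is tight in $B$, $\mathrm{KL}$ and $m$ jointly, by the usual hypercube argument [21].

**Theorem 7.** *For all integers $k,m\ge1$ and every $B>0$, there is a family of at most $e^k$ Gaussian distributions whose i.i.d. samples are $(\mu,B)$-regular, and on which every estimator has worst-case error*
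$$
\mathbb E\|\widehat w-\mu\|^2\ge\frac B{13}\min\Big(1,\frac{\sqrt k}{m}\Big).
$$

*Proof.* Put $n=\min(k,m^2)$ and $\sigma^2=B/(2\sqrt n)$. Let $z\sim N(\mu,\sigma^2I)$, with $\mu$ uniform on $\{\pm\sigma/\sqrt m\}^n$. The second moment matrix has Frobenius norm at most $\sigma^2\sqrt n+n\sigma^2/m\le B$. Every estimator gets the sign of each coordinate wrong with probability at least $\mathbb P[N(0,1)>1]>2/13$. Each such mistake costs at least $\sigma^2/m$. □

In that example, the sample mean is already optimal up to a constant. The next construction shows that $\sqrt k$ is also nearly necessary when $\Sigma=I$ and $k\ll n$. It uses the pairwise independence of random affine subspaces, familiar from Reed-Muller decoding [22], and a dimension count as in [8].

**Theorem 8.** *Let $1\le c<d$ and $m\ge1$ be integers, and let $q\ge\max(m,2)$ be a power of two. Put*
$$
n=q^d,\qquad\beta=1-c/d,\qquad r=\lceil d\,m^{1/c}\rceil,\qquad\eta=(r+2)/q .
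$$
*There is a finite family of distributions on $\mathbb R^n$ with covariance $I$, whose means form a set $T$ with $\log|T|\le(r+1)^d\log q$ and have a common squared norm $F\in[n^\beta,2n^\beta]$. Given $m$ i.i.d. samples from a uniformly random member, every estimator satisfies*
$$
\mathbb E\,\mathcal F(\widehat w|\mu,I)\le\eta F,\qquad\mathbb E\|\widehat w-\mu\|^2\ge(1-\eta)F,\qquad\mathbb E\max_{v\in T}\frac{|v^{\mathrm T}(\widehat w-\mu)|}{\|v\|}\ge\frac{1-\eta}{2}\sqrt F .
$$

*Proof.* Index the coordinates by $a\in\mathbb F_q^d$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character, and put $\alpha=q^{-c}$. The family is indexed by the polynomials $f$ of degree at most $r$ in $d$ variables. To draw a sample, choose $M\in\mathbb F_q^{c\times d}$ and $b\in\mathbb F_q^c$ uniformly and independently, and set
$$
z(a)=\frac{\chi(f(a))\,\mathbf 1[Ma=b]}{\sqrt{\alpha(1-\alpha)}}.
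$$
The indicators are pairwise independent with mean $\alpha$. Hence $\Sigma=I$, $\mu(a)=\chi(f(a))\sqrt{\alpha/(1-\alpha)}$ and $F=n\alpha/(1-\alpha)$.

The matrix $M$ is rank deficient with probability at most $\sum_{j<c}q^{j-d}\le2/q^2$. Thus, with probability at least $1-2/q$, all $m$ sampled subspaces $\{a:Ma=b\}$ have dimension $d-c$. Consider this event. Vanishing on one subspace imposes at most $\binom{r+d-c}{d-c}$ linear conditions on a polynomial of degree at most $r$, and
$$
\binom{r+d}{d}\Big/\binom{r+d-c}{d-c}\ge(1+r/d)^c>m .
$$
So some non-zero polynomial $h$ of degree at most $r$ vanishes on all $m$ subspaces. It is not constant. By the Schwartz-Zippel lemma, each of its level sets has at most $rn/q$ points.

Let $\mathcal G$ consist of the sampled pairs $(M,b)$ and the values of $f$ on the sampled subspaces. It determines the data. Given $\mathcal G$, the law of $f$ is invariant under adding multiples of $h$. Hence $\mathbb E[\mu(a)\mu(a')\mid\mathcal G]=0$ unless $h(a)=h(a')$. The matrix $A=\mathbb E[\mu\mu^{\mathrm T}\mid\mathcal G]$ is therefore block diagonal, with blocks of trace at most $rF/q$. Outside the event we use $\|A\|_{\mathrm{op}}\le F$. Altogether, $\mathbb E\|A\|_{\mathrm{op}}\le\eta F$.

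This gives the first claim, and eq.(2) gives the second. For the third, let $\mu'$ be a conditionally independent copy of $\mu$ given $\mathcal G$. By the triangle inequality with $v=\mu$, twice the expected maximum is at least $\mathbb E[\mu^{\mathrm T}(\mu-\mu')]/\sqrt F$. Finally,
$$
\mathbb E[\mu^{\mathrm T}\mu']=\mathbb E\|\mathbb E[\mu\mid\mathcal G]\|^2\le\mathbb E\|A\|_{\mathrm{op}}\le\eta F.\qquad\square
$$

Take $c=1$, $d=2$ and $q\asymp m^3$. Then $F\asymp B\asymp\sqrt n$, $k=\mathcal O(m^2\log m)$ and $\eta\to0$. By Markov's inequality, no learner comes within a constant factor of the optimal worst-case risk with constant probability. For Gaussian data with the same means and covariance, the element of $T$ nearest to a single sample has expected squared error $\mathcal O(k)=o(F)$.

This example also rules out a natural shortcut to Theorem 6. A learner who knew $S=\mathbb E[zz^{\mathrm T}]$ could use the sample mean on its top $k$ eigenvectors, and a tournament or the zero estimator on the rest. The error would be of order $(\lambda_1(S)+\dots+\lambda_k(S))/m\le B\sqrt k/m$. In the example, this sharper expression is at most $(F+k)/m=o(F)$, so it is unattainable when $S$ is unknown.

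## 4 PAC-Bayes Finite-Sample Bounds

We now derive guarantees that hold with high probability. We use the confidence boosting device of [11, 17], which is proved in Appendix B in the following form.

**Lemma 9.** *Let $\|\cdot\|_*$ be a seminorm. Suppose that each of the random vectors $v_1,\dots,v_b$ satisfies $\|v_j-\mu\|_*\le\varepsilon$ with conditional probability at least $3/4$ given its predecessors. Among the closed balls centred at some $v_j$ that contain more than half of the vectors, let $\widehat v$ be the centre of a smallest one. Then $\|\widehat v-\mu\|_*\le3\varepsilon$ with probability at least $1-e^{-b/8}$.*

### 4.1 The Learnt Classifier

Our first guarantee covers test distributions that differ from all the training distributions.

**Theorem 10.** *Let $\delta\in(0,1)$ and $m\ge b=\lceil8\log(1/\delta)\rceil$. For every $\mathcal P$ and $B$, there is an estimator $\widehat w$ such that, for every $(\mu,B)$-regular sequence, with probability at least $1-\delta$,*
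$$
\|\widehat w-\mu\|^2\le\mathcal E:=36\inf_{\mathcal Q}\Big\{\mathbb E_{w\sim\mathcal Q}\|w-\mu\|^2+\frac{182\,bB\big(\sqrt{\mathrm{KL}(\mathcal Q\|\mathcal P)}+1\big)}{m}\Big\}.
$$
*On this event, if $\mathcal E<\|\mu\|^2$, every test distribution with mean $\mu$ and covariance at most $I$ satisfies*
$$
\mathbb P_z[\widehat w^{\mathrm T}z\le0]\le\frac1{1+\|\mu\|^2-\mathcal E}.
$$

*Proof.* Form $b$ consecutive blocks of $\lfloor m/b\rfloor\ge m/(2b)$ samples. Each block is regular given the preceding ones. By Theorem 6 and Markov's inequality, the estimate from each block has squared error at most $\mathcal E/9$ with conditional probability at least $3/4$. Apply Lemma 9 and then eq.(2). □

In particular, let $\Sigma=I$, and let $\mu$ belong to a known set of $e^k$ vectors of squared norm $F$, with $k\ge1$. Use the uniform prior and the point mass at $\mu$. The risk is then at most twice the optimal worst-case risk as soon as
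$$
m\ge C\sqrt k\,\Big(1+\frac{\sqrt n}{F}\Big)\log\frac2\delta. \tag{5}
$$

Recentring the data removes the dependence on $\|\mu\|$. For uncontaminated data, this gives a guarantee for constrained mean estimation at sample sizes far below the entropy.

**Theorem 11.** *Let $T\subset\mathbb R^n$ be covered by $e^k$ balls of radius $\rho$, where $k\ge1$. Put $N=\lceil\log_2n\rceil+1$ and $\Lambda=N\lceil8\log(N/\delta)\rceil$, and assume $m\ge C\Lambda\sqrt k$. There is an estimator such that, for every sequence with conditional mean $\mu\in T$ and conditional covariances at most $I$, with probability at least $1-\delta$,*
$$
\|\widehat w-\mu\|^2\le C\Big(\rho^2+\frac{\Lambda\sqrt{nk}}{m}\Big).
$$

*Proof.* Use $N$ rounds on fresh data. Each round applies Lemma 9 to blocks of $m'=\lfloor m/\Lambda\rfloor$ samples, with failure probability $\delta/N$. Round each output to a sufficiently fine grid, so that only countably many estimators are needed.

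The first round uses sample means and has squared error at most $E_1=37n/m'$. Suppose that round $j$ returns a point with squared error at most $E_j$. After subtracting this point, the remaining data are regular with $B=\sqrt n+E_j$. Apply Theorem 6 with the uniform prior on the translated centres of the cover. The next squared error is at most
$$
E_{j+1}=37\Big(\rho^2+\frac{182(\sqrt n+E_j)\sqrt k}{m'}\Big)\le\frac{E_j}2+C\Big(\rho^2+\frac{\sqrt{nk}}{m'}\Big),
$$
where we used the assumption on $m$. Iterate, and note that $2^{-(N-1)}E_1\le37/m'$. □

### 4.2 All Posteriors

Lemma 7 of [10] controls the projected mean for all posteriors simultaneously, including those chosen from the data. We prove a bound of this kind beyond $\mathrm{KL}=m$. For a prior $\mathcal P$ on the Euclidean unit ball, define the seminorm
$$
\|v\|_{(k)}=\sup_{\mathcal Q:\ \mathrm{KL}(\mathcal Q\|\mathcal P)\le k}\mathbb E_{w\sim\mathcal Q}|w^{\mathrm T}v| .
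$$

**Lemma 12.** *For every $k\ge0$, there is an estimator $\widetilde\mu$ such that every $(\mu,B)$-regular sequence satisfies*
$$
\mathbb E\|\widetilde\mu-\mu\|_{(k)}\le7\sqrt B\,\Big(\frac{k+1}{m^2}\Big)^{1/8}.
$$

*Proof.* Put $\varepsilon=((k+1)/m^2)^{1/4}$. If $\varepsilon\ge1$, take $\widetilde\mu=0$. Otherwise, by Lemma 5, it suffices to treat a finite mixture with rounded data.

Let $N=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $r=\lfloor m/N\rfloor$. Since $D_0\le B$, some $t\in\{0,r,\dots,(N-1)r\}$ has $D_t-D_{t+r}\le B/N$. By Theorem 4, every advice $W$ at time $t$ of rate at most $k+1$ satisfies
$$
D_t-D_t(W)\le\frac BN+\frac{16\sqrt2\,B'\sqrt{k+1}\,N}{m}\le47B\varepsilon. \tag{6}
$$

Put $g=\mathbb E[\mu\mid z_{\le t}]$. For each of the countably many values of $(J,z_{\le t})$, choose any $\mathcal Q$ with $\mathrm{KL}(\mathcal Q\|\mathcal P)\le k$. Draw $w\sim\mathcal Q$, let $\sigma\in\{\pm1\}$ be the sign of $w^{\mathrm T}(\mu-g)$, and put $W=(w,\sigma)$.

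Apply eq.(3) conditionally on $z_{\le t}$, with the product of $\mathcal P$ and a uniform sign as the reference law. It gives $R_t(W)\le k+\log2$. Since $\|w\|\le1$, eq.(6) implies
$$
\mathbb E|w^{\mathrm T}(\mu-g)|=\mathbb E\big[\sigma w^{\mathrm T}\big(\mathbb E[\mu\mid W,z_{\le t}]-g\big)\big]\le\sqrt{D_t-D_t(W)}\le7\sqrt{B\varepsilon}.
$$
Taking the supremum over the choices of $\mathcal Q$ gives $\mathbb E\|g-\mu\|_{(k)}\le7\sqrt{B\varepsilon}$. □

It remains to combine the different values of $k$.

**Theorem 13.** *Let $\mathcal P$ be a prior on the unit ball. Put $N=\lceil2\log_2m\rceil$ and $b=\lceil8\log((N+1)/\delta)\rceil$. There is an estimator $\widetilde\mu$ such that, for every $(\mu,B)$-regular sequence, with probability at least $1-\delta$,*
$$
(\forall\mathcal Q)\quad\mathbb E_{w\sim\mathcal Q}|w^{\mathrm T}(\widetilde\mu-\mu)|\le\varepsilon(\mathcal Q):=C\sqrt B\,\Big(\frac{b^2(\mathrm{KL}(\mathcal Q\|\mathcal P)+1)}{m^2}\Big)^{1/8}. \tag{7}
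$$
*On this event, for all $\mathcal Q$, all $\gamma>0$ and every test distribution with mean $\mu$ and covariance at most $I$, the Gibbs classifier satisfies*
$$
\mathbb P_{w\sim\mathcal Q,\,z}[w^{\mathrm T}z\le0]\le\mathbb P_{w\sim\mathcal Q}[w^{\mathrm T}\widetilde\mu\le2\gamma]+\frac{\varepsilon(\mathcal Q)}\gamma+\frac1{1+\gamma^2}.
$$

*Proof.* If $m<b$, the zero estimator satisfies eq.(7). Otherwise, for $j=0,\dots,N$, apply Lemma 12 with $k_j=2^j-1$ to each of $b$ blocks. By Markov's inequality, Lemma 9 and a union bound over $j$, we obtain estimates $\widetilde\mu_j$ such that, with probability at least $1-\delta$,
$$
(\forall j)\quad\|\widetilde\mu_j-\mu\|_{(k_j)}\le\varepsilon_j:=84\sqrt B\,\big(2^{j+2}b^2/m^2\big)^{1/8}.
$$
Let $\widetilde\mu$ be the point of least Euclidean norm that satisfies $\|\widetilde\mu_j-\widetilde\mu\|_{(k_j)}\le\varepsilon_j$ for all $j$, or zero if there is no such point. On the above event, $\mu$ is feasible. Hence $\|\widetilde\mu\|\le\sqrt B$ and $\|\widetilde\mu-\mu\|_{(k_j)}\le2\varepsilon_j$ for all $j$.

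Given $\mathcal Q$, use the least $j$ with $\mathrm{KL}(\mathcal Q\|\mathcal P)\le k_j$. If there is none, use $\|\widetilde\mu-\mu\|\le2\sqrt B$. This proves eq.(7).

For the last claim, Markov's inequality bounds the $\mathcal Q$-probability of $|w^{\mathrm T}(\widetilde\mu-\mu)|>\gamma$ by $\varepsilon(\mathcal Q)/\gamma$. Every other $w$ with $w^{\mathrm T}\widetilde\mu>2\gamma$ has $w^{\mathrm T}\mu>\gamma$ and $w^{\mathrm T}\Sigma w\le1$. Its risk is therefore at most $1/(1+\gamma^2)$. □

With a uniform prior on $e^k$ unit vectors, eq.(7) estimates the mean margins of all of them to within any fixed fraction of $\sqrt B$, from roughly $\sqrt k$ samples. By the third claim of Theorem 8, this sample size is optimal up to logarithmic factors.

## 5 Concluding Remarks

Three questions remain open.

First, for $\Sigma=I$ and $F\asymp n^\beta$, Theorem 8 gives a lower bound of roughly $k^{1-\beta}$ samples. Eq.(5) matches it at $\beta=1/2$. We do not know the exact exponent at the other values of $\beta\in(0,1)$.

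Second, although the sample threshold in Theorem 13 is nearly optimal, we do not know whether the exponent $1/8$ can be raised to $1/4$.

Third, our estimators need the value of $B$ and are obtained by duality. It would be useful to find explicit ones that adapt to $B$ and can be computed for structured priors.

## A Proof of Lemma 5

Round each coordinate of each $z_t$, independently and without bias, to a neighbouring point of $\zeta\mathbb Z$. Call the result $\bar z_t$. Given $(z_{<t},\bar z_{<t})$, its mean is $\mu$. Its conditional second moment exceeds that of $z_t$ by a diagonal matrix with entries in $[0,\zeta^2/4]$. By the tower property and convexity of the norm, the rounded sequence is $(\mu,B+\zeta^2\sqrt n/4)$-regular. Choose $\zeta$ so that this bound equals $B'$.

Let $\mathcal C$ be the set of all functions from the countable set $(\zeta\mathbb Z^n)^m$ to the closed ball of radius $\sqrt B$. It is convex, and it is compact and metrizable in the product topology. For each task $a$, the functional $\Psi_a(g)=\mathbb E_a\,\ell_a(g(\bar z))$ is convex on $\mathcal C$. It is continuous by dominated convergence.

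Suppose that no $g\in\mathcal C$ has $\Psi_a(g)\le0$ for all $a$. By compactness, some finite set $A$ of tasks has $\min_g\max_{a\in A}\Psi_a(g)>0$. The minimax theorem [20] allows the minimum and maximum of a continuous convex-concave function on compact convex sets to be exchanged. It gives a probability vector $\pi$ on $A$ with $\min_g\sum_a\pi_a\Psi_a(g)>0$, contrary to the hypothesis.

So a suitable $g$ exists. The function $\widehat w(z)=\mathbb E[g(\bar z)\mid z]$ averages only over the rounding and is Borel measurable. By Jensen's inequality, $\mathbb E_a\,\ell_a(\widehat w)\le\Psi_a(g)\le0$ for every task $a$. □

## B Proof of Lemma 9

Call $v_j$ good if $\|v_j-\mu\|_*\le\varepsilon$. The number of vectors that are not good is stochastically dominated by a binomial variable with parameters $b$ and $1/4$. By Hoeffding's inequality, more than half of the vectors are good with probability at least $1-e^{-b/8}$.

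On this event, the ball of radius $2\varepsilon$ around a good vector contains a majority. The selected ball therefore has radius at most $2\varepsilon$. It contains a majority, and hence a good vector. Its centre is thus within $3\varepsilon$ of $\mu$. □
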